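# THE HARDEST CUBE: MINIMAX RATES, UP TO LOGARITHMS, FOR MIXED-TYPE LABELS GIVEN BY PARTITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Centers that annotate under different criteria produce *mixed-type labels*. We determine what such labels are worth for a given hypothesis class, up to factors polylogarithmic in the total sample size and the number of labels. We assume that all centers sample from one distribution and that each criterion is a known partition of the desired label space. The partitions need not be nested, and the sample sizes may be arbitrarily unbalanced. In the realizable case, the minimax error is governed by the largest ratio $k/t$ such that the class shatters $k$ points with label pairs that at most $t$ training examples can tell apart. With at least three examples per center, one further term gives the minimax excess error at every noise level. The lower bounds assume an input on which all hypotheses agree. As a consequence, annotating examples under several criteria by a fixed design gains at most logarithmic factors in the realizable case, although it can be indispensable under noise. For arbitrary stochastic correspondence matrices, we prove that the characterization persists in the fully agnostic case and can fail polynomially in the realizable case.

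## 1 INTRODUCTION

Hospitals that train a classifier together often grade the same disease on different scales. FedMT (Zhang et al., 2022) formalizes this situation in federated learning (FL). A few examples carry the desired labels, many carry labels of another type, and a rank-deficient matrix links the two label spaces. Its convergence theorem concerns the training loss. It leaves open how far the other labels can reduce the *test* error. Van Rooyen & Williamson (2015) likewise ask how to compare mixtures of clean, noisy and partial labels, and they obtain upper and lower bounds that do not match in general. We study the following question:

*Given a hypothesis class, a collection of labeling criteria and the number of examples under each, what is the smallest error achievable in the desired label space?*

**Problem Setting:** There are $K$ desired labels and $N$ examples in total. Examples are drawn independently from one distribution, and each is annotated by one center under a known, instance-independent criterion. Let $\rho(a,b)$ be the number of examples whose criterion distinguishes labels $a$ and $b$.

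General realizable bounds for indirect supervision (Liu & Dietterich, 2014; Wang et al., 2020) divide the dimension $d$ of the whole class by the information on the worst pair of labels. In our notation they have the form $d/\min\rho$. They therefore miss the case of interest, in which plentiful labels resolve a complex part of the class and scarce labels resolve a simple remainder.

One could instead learn from coarse to fine. When the criteria are not nested, however, a center cannot recognize the examples on which earlier steps failed. The direct analysis then loses a constant factor at each of $\log N$ scales, which is a power of $N$ in total.

**Contributions:** *Methodologically*, we show that errors need not compound across scales when the criteria are partitions (Lemma 3.2). *Theoretically*, we give upper and lower bounds for partitions that match up to logarithms, class by class and at every noise level (Theorem 3.3). The lower bound uses an input on which all hypotheses agree, and the noisy upper bound uses three examples per center. We also give extensions and a counterexample for stochastic criteria (Theorem 3.4, Proposition 3.5). *As applications*, we compare federations and evaluate relabeling and super-class labels.

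Our results are statistical. The lower bounds apply to every FL protocol. The learner behind the upper bounds pools unlabeled features, and we make no claim about its computation, communication or privacy.

## 2 RELATED WORK

**Corrupted and coarse labels** Loss correction (van Rooyen & Williamson, 2015; Patrini et al., 2017; Scott & Zhang, 2019) assumes that each source can be inverted. Fotakis et al. (2021) simulate statistical queries when the coarsening preserves enough information. Robinson et al. (2020) prove fast rates when weak and strong tasks share a representation. Xu et al. (2026) find the asymptotically optimal mix of fine and coarse responses in a Gaussian linear model. We assume neither invertibility nor a parametric form.

**Multiclass learning** For one label type, see Natarajan (1989), Brukhim et al. (2022), Pabbaraju (2026) and, for rates depending on the noise level, Li et al. (2026). These results have sharper logarithmic factors than ours in that special case. Brukhim et al. also show that a bound based on Natarajan cubes must depend on $K$. Cubes with restricted label pairs are instances of the $\Psi$-dimensions of Ben-David et al. (1995).

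**Techniques** The hardest-subproblem viewpoint follows Donoho et al. (1990). We use partial concept classes (Alon et al., 2021) and the counting argument of Alon et al. (1997). We also use affine estimation of linear functionals (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Revealing a few coordinates and applying the chain rule is familiar from pinning arguments (Montanari, 2008). The new ingredients are Lemma 3.2 and the recursion built on it in Appendix C.

## 3 METHODS

### 3.1 Preliminaries: Classical Multiclass Learning

Let $\mathcal X$ be countable, which avoids questions of measurability, and let $\mathcal H\subseteq[K]^{\mathcal X}$. A *cube* of size $k$ consists of points $x_1,\dots,x_k$ and label pairs $a_i\ne b_i$ such that $\mathcal H$ realizes every pattern in $\prod_i\{a_i,b_i\}$ on these points. The Natarajan dimension $d$ is the largest size of a cube. We assume $1\le d<\infty$. A *neutral point* is an input on which all hypotheses agree, such as the origin for homogeneous linear classifiers.

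The symbols $\lesssim$ and $\asymp$ hide absolute constants. We use three known facts.

**(F1)** (Natarajan, 1989.) The class $\mathcal H$ has at most $(mK^2)^d$ patterns on $m$ points.

**(F2)** (Brukhim et al., 2022.) If $\mathcal F\subseteq[K]^m$ has Natarajan dimension $d'$, some rule predicts each coordinate from the others and errs on $O(d'\log K)$ coordinates of each $f\in\mathcal F$.

**(F3)** (Relative VC inequality; see Boucheron et al., 2005.) Let $D_m$ be the empirical measure of $m$ draws from $D$, and consider a family of sets with growth function $\Pi$. With probability at least $1-\delta$, every set in it satisfies $D(E)\le2D_m(E)+O(\log(4\Pi(2m)/\delta)/m)$.

### 3.2 Problem Formulation

Center $c\in[C]$ has a known column-stochastic matrix $Q_c$ with $K$ columns and finitely many rows. It draws $n_c$ examples $(x,y)\sim P$ and records $(x,z)$, where $z\sim Q_c(\cdot\mid y)$. All draws are independent. Put
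$$N=\sum_c n_c,\qquad \Lambda=\log_2(2NK).$$

A criterion is a *partition* if $z$ is a function of $y$. It *separates* $a$ and $b$ if columns $a$ and $b$ differ. It is *$\gamma$-separated* if any two different columns are at total variation distance at least $\gamma$.

Let $L_P(g)=P(g(x)\ne y)$ and $L_P^*=\inf_{h\in\mathcal H}L_P(h)$. The minimax excess error at noise level $\eta\in[0,1]$ is
$$R_\eta=\inf_{\text{learners}}\ \sup_{P:\,L_P^*\le\eta}\big(\mathbb E L_P(\hat g)-L_P^*\big).$$
Learners may be randomized and improper. The realizable case is $\eta=0$, and the fully agnostic case is $\eta=1$.

### 3.3 Proposed Method

**Motivation** FedMT uses two corrections. *Probability projection* scores a prediction by the likelihood of the observed labels. *Label projection* estimates the desired loss by a sum of corrected local losses. We use a version of the first to get close to the target and a version of the second to choose among nearby hypotheses.

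Call each of the $N$ training positions, together with its criterion, a *slot*. For $N+1$ given inputs, consider the following finite game. An adversary picks a pattern $h$ of $\mathcal H$ and a labeling $y$. The inputs are assigned uniformly at random to the slots and to one test position. The learner sees the assignment and the annotations, and predicts the test label. It pays its error probability minus $A\Lambda^2$ times the fraction of coordinates where $h\ne y$. The constant $A$ comes from Appendix C.

**Algorithm 1** (Probability projection)

1. Given a test input, sort it together with the training inputs, breaking ties at random.
2. Predict with a minimax strategy of the game on these inputs.

**Algorithm 2** (Chained label projection; details in Appendix D)

1. Split each center's data into three parts. Run Algorithm 1 on the first part to obtain $\hat g$.
2. From the inputs of the second part, build nets of the hypotheses near $\hat g$ at successively finer label resolutions.
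3. On the third part, estimate risk differences between consecutive nets by sums of corrected local losses.
4. Return the hypothesis with the smallest penalized estimate.

### 3.4 Theoretical Analysis

**Setup** For distributions $p,p'$ on $[K]$, with $0/0=0$, define
$$\Delta(p,p')=\sum_c n_c\sum_z\frac{(Q_cp-Q_cp')_z^2}{(Q_cp+Q_cp')_z}.$$
We attach two quantities to each pair of labels:
$$\rho(a,b)=\sum_{c\text{ separates }a,b}n_c,\qquad 
\omega_t(a,b)=\max_{\Delta(p,p')\le t}\big[(p_a-p_b)-(p'_a-p'_b)\big].$$
The second is the value of a convex program in $2K$ variables. Neither depends on $\mathcal H$.

**Definition 3.1** (Hardest cubes). *With maxima over the cubes of $\mathcal H$, and $k$ the size of the cube, set*
$$\Phi=\max\ \min\Big\{1,\frac{k}{\max_i\rho(a_i,b_i)}\Big\},\qquad
\Psi_r=r\cdot\max\ \min_i\omega_{k/r}(a_i,b_i)\quad(r>0),$$
*with $k/0=\infty$ and $\Psi_0=0$.*

**Analysis results** The key lemma concerns the posterior $p$ of a single label. Fix any set of at most $N$ slots, with matrices $Q_j$, and compute the pseudometric $\rho$ from these slots. Put
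$$B(a,t)=\{b:\rho(a,b)\le t\},\qquad q(t)=\min_a\big[1-p(B(a,t))\big],$$
$$W(p,p')=\sum_j\mathrm{TV}(Q_jp,Q_jp')^2,\qquad \mathcal T=\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}.$$

**Lemma 3.2** (Errors do not compound). *Suppose the criteria are partitions. There are labels $(a_t)_{t\in\mathcal T}$, depending only on $p$ and the slots, with the following property. Let $p_t$ be any finitely valued random distributions with $\mathbb Ep_t=p$, and set*
$$\alpha_t=\mathbb E\Big[p_t(B(a_t,t))-\max_{b\in B(a_t,t)}p_t(b)\Big],\qquad \tau_t=\frac{\mathbb E\,W(p_t,p)}{t}.$$
*Then $q(0)\lesssim\Lambda\sum_t\alpha_t+\Lambda^2\sum_t\tau_t$. For $\gamma$-separated criteria, the same holds with a constant depending on $\gamma$ and $C$.*

Think of $p_t$ as the posterior after a hint. If at every scale some hint resolves the nearby labels while barely changing the predicted annotations, then the label was nearly determined without hints.

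**Theorem 3.3** (Minimax rates for partitions). *Suppose all criteria are partitions.*

1. *Algorithm 1 shows that $R_0\lesssim\Lambda^8\Phi$.*
2. *If every $n_c\ge3$, Algorithm 2 outputs a member of $\mathcal H$ and, without knowing $\eta$, shows that for all $\eta\in[0,1]$,*
$$R_\eta\lesssim\Lambda^{10}\Phi+\Lambda^4\Psi_\eta .$$
3. *If $\mathcal H$ has a neutral point, then $R_\eta\ge(\Phi+\Psi_\eta)/40$ for all $\eta\in[0,1]$.*

*Proof Sketch:* The hint at scale $t$ consists of the desired labels of $t/\mathrm{poly}(\Lambda)$ random inputs. It resolves labels within distance $t$, because their cubes have size $O(t\Phi)$. If the current error is $\delta$, the hint has entropy much smaller than $t\delta$, so it barely changes the predicted annotations. Lemma 3.2 then halves the error, and we iterate. The hints appear only in the analysis. Full proofs are in Appendices A–E.

**Theorem 3.4** (Overlapping and noisy criteria). *Let the $Q_c$ be arbitrary stochastic matrices. Part 3 of Theorem 3.3 still holds. Moreover:*

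1. *If every $n_c\ge3$, then $\Psi_1/32\le R_1\lesssim\Lambda^2\Psi_1$. No neutral point is needed.*
2. *If the criteria are $\gamma$-separated, parts 1 and 2 of Theorem 3.3 hold with constants depending only on $\gamma$ and $C$.*

For stochastic criteria in the realizable case, no way of weighting the label pairs makes the hardest cube nearly as hard as the class uniformly in $Q$.

**Proposition 3.5** (A limit of the principle). *For all large $N$, there are a $2\times3$ stochastic matrix and a class with a neutral point such that $R_0\ge1/5$. Yet each cube of the class, taken as a class on its own points and the neutral point, has realizable minimax error $O(N^{-1/5})$.*

The proof is in Appendix F.

**Corollary 3.6** (Comparing federations). *Let two federations with partition criteria have counts $\rho,\rho'$ and realizable minimax errors $R_0,R_0'$. If $\rho'\le\kappa\rho$ on all pairs, with $\kappa\ge1$, then $R_0\lesssim\kappa\Lambda^8R_0'$ for every class with a neutral point. Conversely, for each pair $a\neq b$ there is a class with $R_0\asymp1/(1+\rho(a,b))$ in every such federation.*

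*Proof.* We have $\Phi\le\kappa\Phi'$, so Theorem 3.3 gives the first claim. For the second, take one cube of size one and a neutral point. The lower bound is part 3 of Theorem 3.3, and the upper bound is $\max_w w(1-w)^{\rho(a,b)}$. ∎

**Corollary 3.7** (Relabeling). *Assume partition criteria and a neutral point. Consider any fixed design that uses criterion $c$ on $n_c$ examples but may apply several criteria to one example. Its realizable minimax error is $\gtrsim R_0/\Lambda^8$. In contrast, for each $\eta>0$ there is a problem with $R_\eta\ge\eta/40$ at all sample sizes, whose excess error tends to zero under joint annotation.*

*Proof.* A joint annotation is again a partition, and it separates a pair only if one of its components does. Hence $\rho'\le\rho$, and Corollary 3.6 applies.

For the second claim, take labels $\{0,1\}^2$ and two centers that each see one bit. Let the class be a cube of size one with pair $(00,01)$, together with a neutral point. The uniform laws on $\{00,11\}$ and $\{01,10\}$ have $\Delta=0$, so $\Psi_\eta\ge\eta$. Joint annotation reveals the full label. ∎

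## 4 EXAMPLES

### 4.1 Sub-classes and Super-classes

As in the CIFAR100 experiment of FedMT, let $n\ge3$ examples have sub-class labels and $N-n\ge3$ have super-class labels. Call a label *shared* if its super-class contains another label. Define:

- $d_{\rm in}$, the largest size of a cube in which each pair lies inside a super-class;
- $d_{\rm sh}$, the largest size of a cube in which each pair contains a shared label.

Then $d_{\rm in}\le d_{\rm sh}\le d$, and
$$\Phi\asymp\min\Big\{1,\frac dN+\frac{d_{\rm in}}n\Big\},\qquad
\Psi_\eta\asymp\min\Big\{\eta,\sqrt{\frac{\eta d}N}+\sqrt{\frac{\eta d_{\rm sh}}n}\Big\}.$$

The first formula holds because $\rho$ equals $n$ within a super-class and $N$ across super-classes. For the second, $\Delta\le t$ forces $|p_a-p'_a|\le\sqrt{2t/n}$, and $n$ can be replaced by $N$ if $a$ is not shared. Moving mass within a super-class, or between $a$ and $b$ as in Appendix A, gives matching lower bounds. Thus $\omega_t(a,b)\asymp\min\{1,\sqrt{t/n}\}$ if $a$ or $b$ is shared, and $\omega_t(a,b)\asymp\min\{1,\sqrt{t/N}\}$ otherwise.

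In CIFAR100 every label is shared. Super-class labels can therefore greatly reduce $\Phi$, but they change $\Psi_\eta$ by at most a constant factor.

### 4.2 Severity Scales with Different Cut Points

Let the labels be ordered grades, and let each center partition them into intervals, with $n_c\ge3$. Suppose each boundary between consecutive grades is a cut point for centers holding at least $n$ examples in total.

Then $\rho\ge n$ on all pairs. By data processing, $\Delta\le t$ bounds every partial sum of $p-p'$ by $\sqrt{t/(2n)}$, so $\omega_t\lesssim\sqrt{t/n}$. Hence
$$R_\eta\lesssim\Lambda^{10}\big(d/n+\sqrt{\eta d/n}\big).$$
Up to logarithms, this is the rate of $n$ fully labeled examples, even if no center uses the desired scale.

## 5 CONCLUSION

For partition criteria, and under the assumptions of Theorem 3.3, a class is as hard to learn from mixed-type labels as its hardest cube, up to logarithmic factors. The federation enters only through quantities attached to pairs of labels. We have not optimized the logarithms. It remains open whether these rates can be reached with little communication or under privacy constraints.

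## A ELEMENTARY PROPERTIES

The function $\omega_t$ is a pseudometric on $[K]$, is at most $2$, and is nondecreasing in $t$. Shrinking $p,p'$ toward their midpoint by a factor $s^{-1/2}$ divides $\Delta$ by $s$. Therefore
$$\omega_{st}\le\sqrt s\,\omega_t\qquad(s\ge1).\tag{1}$$
It follows that $\Psi_r$ is nondecreasing, $\Psi_r/r$ is nonincreasing, and $\Psi_r\le2r$. Consequently,
$$\Psi_{r+r'}\le\Psi_r+\Psi_{r'},\qquad\Psi_r\le(1+r/r_0)\Psi_{r_0}.\tag{2}$$

Let $p$ put masses $(1+s)/2$ and $(1-s)/2$ on $a$ and $b$, and let $p'$ swap them. Data processing gives $\Delta(p,p')\le2Ns^2$. Thus $\omega_t(a,b)\ge\sqrt{2t/N}$ for $t\le N$ and $a\ne b$, and
$$\Psi_r\ge\min\{r,\sqrt{rd/N}\},\qquad\Phi\ge\min\{1,d/N\}.\tag{3}$$

Write $\mathrm{He}^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This quantity is subadditive over products and satisfies
$$\mathrm{TV}^2\le\mathrm{He}^2\le\sum\frac{(\mu-\nu)^2}{\mu+\nu}\le2\,\mathrm{He}^2.$$

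## B PROOF OF LEMMA 3.2

Put $\alpha=\sum_t\alpha_t$ and $\tau=\sum_t\tau_t$. Let $b_t$ maximize $p_t$ on $B(a_t,t)$. Partitions are $1$-separated.

**Step 1: shrinking a ball.** For $\gamma$-separated criteria, $t\in\mathcal T$ and $r>0$, we claim
$$q(r/2)\le\frac5\gamma\big[1-p(B(a_t,t))+\alpha_t\big]+\frac{32\,t\,\tau_t}{\gamma^2r}.\tag{4}$$

Let $e=1-p_t(b_t)$. Its mean is the bracket in (4). Call an outcome *good* if $e\le\gamma/4$ and $W(p_t,p)\le\gamma^2r/32$.

Take two good outcomes $p_t,p_t'$ with modes $b_t,b_t'$. Every slot separating the modes has $\mathrm{TV}(Q_jp_t,Q_jp_t')\ge\gamma/2$. Since $\sqrt W$ is a pseudometric,
$$\gamma^2\rho(b_t,b'_t)/4\le W(p_t,p'_t)\le\gamma^2r/8 .$$
So all good modes lie in one ball of radius $r/2$. The complement of this ball has $p$-mass at most $\mathbb Ee+\Pr(\text{not good})$. Markov's inequality gives (4). If no outcome is good, the right side of (4) is at least one.

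**Step 2: separated criteria.** Choose $a_t$ to attain $q(t)$. If $\rho$ takes no value in $(t/2,t]$, then $q(t/2)=q(t)$. Otherwise apply (4) with $r=t$. The second case occurs at most $2^C$ times, since $\rho$ takes at most $2^C$ values. Now $q(\max\mathcal T)=0$ and $q(1/2)=q(0)$. Hence $q(0)$ is at most $\alpha+\tau$ times a constant depending on $\gamma$ and $C$.

**Step 3: partitions have light tails.** Let $\beta$ be the largest power of $1/2$ that is at most $1/(8|\mathcal T|)$. Let $r$ be the least element of $\{0\}\cup\mathcal T$ with $q(r)\le\beta$, attained at a label $a$. Set $a_t=a$ for all $t$, and put
$$\bar r=\min\{r/\beta,\max\mathcal T\},\qquad\bar q=1-p(B(a,\bar r)).$$
We claim
$$\bar q\le3\alpha+4\tau/\beta.\tag{5}$$

Fix $t\in\mathcal T$ with $t>\bar r$, and consider the shell $S_t=B(a,t)\setminus B(a,t/2)$. Let $m=p_t(b_t)$ and $v=p_t(B(a,t))-m$, so that $\mathbb Ev=\alpha_t$. Then
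$$p_t(S_t)\le v+m\mathbf 1\{b_t\in S_t\}.$$
Suppose $b_t\in S_t$, so that $\rho(a,b_t)>t/2\ge r/\beta$. There are two cases.

*Case $m\ge4\beta$.* Let $E_j$ be the set of labels that slot $j$ separates from $a$. Because the slot is a partition, its annotation reveals whether $y\in E_j$. For each slot separating $a$ from $b_t$, we get
$$\mathrm{TV}(Q_jp_t,Q_jp)\ge p_t(E_j)-p(E_j)\ge m-\beta-p(E_j\cap B(a,r)).$$
Also $\sum_jp(E_j\cap B(a,r))\le r$. The average distance over these $\rho(a,b_t)$ slots is therefore at least $m-2\beta\ge m/2$. By Jensen's inequality, $W(p_t,p)\ge tm^2/8\ge t\beta m/2$.

*Case $m<4\beta$.* Since $B(a,\bar r)\subseteq B(a,t)\setminus\{b_t\}$, we have $p_t(B(a,\bar r))\le v$. Hence
$$m\le4\beta\big[v+1-p_t(B(a,\bar r))\big].$$

Taking expectations over both cases,
$$p(S_t)\le\alpha_t+2\tau_t/\beta+4\beta(\alpha_t+\bar q).$$
The shells partition the complement of $B(a,\bar r)$. Summing gives $\bar q\le\frac32\alpha+2\tau/\beta+\bar q/2$, which is (5).

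**Step 4: conclusion for partitions.** If $r=0$, then $q(0)=\bar q$ and (5) suffices. If $r\ge1$, minimality gives $q(r/2)>\beta$. Applying (4) with $t=\bar r$ and $\gamma=1$, and then (5),
$$\beta<5(\bar q+\alpha)+32\tau/\beta\le20\alpha+52\tau/\beta .$$
Thus $q(0)\le1\le20\alpha/\beta+52\tau/\beta^2$. Since $1/\beta\lesssim\Lambda$, the lemma follows. ∎

## C ANALYSIS OF ALGORITHM 1

**Proposition C.1.** *For partition criteria and every $P$, Algorithm 1 satisfies*
$$\mathbb EL_P(\hat g)\lesssim\Lambda^2L_P^*+\Lambda^8\Phi .$$
*For $\gamma$-separated criteria, the same holds with a constant depending on $\gamma$ and $C$.*

*Proof.* The two cases differ only in the constant of Lemma 3.2. We may assume that $\Lambda^8\Phi$ is below a sufficiently small constant, since otherwise the bound is trivial. By (3), $1/N\le\Phi$. Any two distinct labels in $\mathcal H(x)=\{h(x):h\in\mathcal H\}$ form a cube of size one, so they have $\rho\ge1/\Phi$.

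**Step 1: reduction to a prior.** Fix $N+1$ inputs $x_i$ and a prior on the adversary's pairs $(h,y)$. Let $\bar\eta$ be the expected fraction of coordinates where $h\neq y$. We show that the Bayes error is $\lesssim\Lambda^2\bar\eta+\Lambda^8\Phi$.

This suffices. For a large enough $A$, the minimax theorem then bounds the value of the game by $O(\Lambda^8\Phi)$. For i.i.d. data, the assignment to positions is uniform given the sorted labeled examples. Applying the guarantee of the game to any fixed $h\in\mathcal H$ and taking expectations proves the proposition.

**Step 2: revealing annotations in random order.** Order the slots uniformly at random as $j_1,\dots,j_N$. Let $i_s$ be the index of the input in slot $j_s$, let $Z_s$ be its annotation, and let $i_0$ be the test index. The two permutations are independent of each other and of $(h,y)$. Denote them jointly by $\Omega$.

Let $p^s(i)$ be the law of $y_i$ given $(\Omega,Z_{\le s})$. It depends only on $i$ and the *history* $(i_l,j_l,Z_l)_{1\le l\le s}$. The errors
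$$\delta_s=\mathbb E\big[1-\max_bp^s(i_0)_b\big]$$
are nonincreasing in $s$, and each bounds the Bayes error from above.

For $s\le N/2$, let $\rho_s$ and $W_s$ be computed from the remaining slots $j_{s+1},\dots,j_N$. Let $G_s$ be the event that $\rho_s\ge\rho/4$ on all pairs with $\rho\ge1/\Phi$. Hoeffding's inequality for sampling without replacement gives
$$\Pr(G_s^c)\le K^2e^{-1/(8\Phi)}\le1/N .$$

**Step 3: hints.** Fix $\theta\in(0,1/8]$. For $t\in\mathcal T$, let $k_t=\lfloor\theta t\rfloor\le N/4$ and
$$U_t=(h_{i_N},\dots,h_{i_{N-k_t+1}}).$$
Let $p^s_t(i)$ be the law of $y_i$ given $(\Omega,Z_{\le s},U_t)$.

Conditionally on $(\Omega,Z_{\le s})$, apply Lemma 3.2 to the remaining slots, with $p=p^s(i_0)$ and $p_t=p_t^s(i_0)$. Call the resulting quantities $\alpha_t^s$ and $\tau_t^s$. On $G_s$, a ball of radius zero contains at most one label of $\mathcal H(x_{i_0})$. Also $\Pr(y_{i_0}\notin\mathcal H(x_{i_0}))\le\bar\eta$. Hence
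$$\delta_s\lesssim\frac1N+\bar\eta+\Lambda\sum_t\mathbb E[\alpha_t^s\mathbf 1_{G_s}]+\Lambda^2\sum_t\mathbb E\tau_t^s.\tag{6}$$

**Step 4: a hint resolves nearby labels.** Fix $t$ and a history in $G_s$. For each index $i$, let $B_i$ be the ball of radius $t$ that Lemma 3.2 assigns to $p^s(i)$. These balls are determined by the history. Two labels in $B_i\cap\mathcal H(x_i)$ have $\rho\le4\rho_s\le8t$. So for every index set $S$, the class
$$\mathcal F_S=\big\{(f(x_i))_{i\in S}:f\in\mathcal H,\ f(x_i)\in B_i\text{ for all }i\in S\big\}$$
has Natarajan dimension at most $8t\Phi$.

Let $S$ consist of $i_0$ and the hinted indices with $h_i\in B_i$. Let $\hat y$ be the prediction at $i_0$ of the rule (F2) for $\mathcal F_S$, or an arbitrary label if no pattern is consistent. It is a function of $(\Omega,Z_{\le s},U_t)$.

Now condition on the history, on $(h,y)$, and on the unordered set formed by $i_0$ and the hinted indices. Then $i_0$ is uniform among $k_t+1$ indices. Whenever $h_{i_0}\in B_{i_0}$, the set $S$ is the same and $h|_S\in\mathcal F_S$. By (F2), the conditional probability that $h_{i_0}\in B_{i_0}$ and $\hat y\ne h_{i_0}$ is $\lesssim t\Phi\Lambda/(k_t+1)$. Therefore
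$$\mathbb E[\alpha^s_t\mathbf 1_{G_s}]\le\Pr(G_s,\ y_{i_0}\in B_{i_0},\ y_{i_0}\ne\hat y)\lesssim\bar\eta+\Phi\Lambda/\theta.\tag{7}$$

**Step 5: a hint says little about the annotations.** Let $M=\lceil\log_2N\rceil$ and $w=\lfloor N/(2M)\rfloor\gtrsim N/\Lambda$. Consider a window $s_0\le s<s_0+w$ with $s_0+w\le N/2$. Entropies are in nats.

At time $s_0$, each hinted label can be guessed with error at most $\delta_{s_0}+\bar\eta$, by symmetry with $i_0$. The binary entropy of $u$ is at most $u\ln(e/u)\le u\ln N+1/N$. The chain rule and Fano's inequality therefore give
$$\sum_{s=s_0}^{s_0+w-1}I(U_t;Z_{s+1}\mid\Omega,Z_{\le s})\le H(U_t\mid\Omega,Z_{\le s_0})\le\theta t\Lambda\Big(\delta_{s_0}+\bar\eta+\frac1N\Big).$$

By Pinsker's inequality, the summand is at least
$$2\,\mathbb E\,\mathrm{TV}\big(Q_{j_{s+1}}p^s_t(i_{s+1}),\,Q_{j_{s+1}}p^s(i_{s+1})\big)^2 .$$
The functions $p^s(\cdot)$ and $p_t^s(\cdot)$ are determined by the history, the hinted indices and $U_t$. Given these, $j_{s+1}$ is uniform on the remaining slots. The index $i_{s+1}$ is independent of $j_{s+1}$ and has the same law as $i_0$. So the last display equals
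$$\frac{2}{N-s}\,\mathbb E\,W_s\big(p_t^s(i_0),p^s(i_0)\big)\ge\frac{2t}N\,\mathbb E\tau_t^s .$$
It follows that
$$\frac1w\sum_{s=s_0}^{s_0+w-1}\mathbb E\tau_t^s\lesssim\theta\Lambda^2\Big(\delta_{s_0}+\bar\eta+\frac1N\Big).\tag{8}$$

**Step 6: the recursion.** Average (6) over the window, and use (7), (8) and $|\mathcal T|\lesssim\Lambda$:
$$\delta_{s_0+w}\lesssim\Lambda^2\bar\eta+\Lambda^3\Phi/\theta+\theta\Lambda^5\big(\delta_{s_0}+\bar\eta+1/N\big).$$
Choose $\theta$ to be a small constant times $\Lambda^{-5}$. Then
$$\delta_{s_0+w}\le\tfrac12\delta_{s_0}+O(\Lambda^2\bar\eta+\Lambda^8\Phi).$$
After $M$ windows, the initial error contributes at most $2^{-M}\le1/N\le\Phi$. ∎

Taking $L_P^*=0$ proves part 1 of Theorem 3.3 and its $\gamma$-separated version.

## D ANALYSIS OF ALGORITHM 2

In this appendix the matrices are arbitrary and every $n_c\ge3$. Each of the three parts has $n_c'=\lfloor n_c/3\rfloor\ge n_c/5$ examples from center $c$.

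Let $G$ be a loopless graph on $[K]$. Two vectors are *$G$-separated* if their entries form an edge of $G$ at some coordinate. A *$G$-cube* is a cube whose pairs are edges of $G$.

**Lemma D.1** (after Alon et al., 1997). *If $\mathcal F\subseteq[K]^m$ is pairwise $G$-separated and has no $G$-cube of size $k$, then $\log_2|\mathcal F|\le(k-1)\log_2^2(2mK^2)$.*

*Proof.* Put $V=2mK^2$. Let $s(\mathcal F)$ count the $G$-cubes, including the empty one, so that $s(\mathcal F)\le V^{k-1}$. It suffices to show by induction that $s(\mathcal F)\ge|\mathcal F|^{1/\log_2V}$. This is clear when $|\mathcal F|=1$.

Otherwise, form at least $|\mathcal F|/3$ disjoint pairs of vectors. At least $|\mathcal F|/V$ of them are separated at one coordinate $i$ by one edge $\{a,b\}$. Let $\mathcal F_a,\mathcal F_b$ be the subfamilies with these values at $i$. Their cubes avoid $i$, and each common cube extends to a further cube through $i$. Hence
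$$s(\mathcal F)\ge s(\mathcal F_a)+s(\mathcal F_b)\ge2(|\mathcal F|/V)^{1/\log_2V}=|\mathcal F|^{1/\log_2V}.\qquad∎$$

**Lemma D.2** (A label projection). *Fix classifiers $g,g'$ and positive $r,\varepsilon,t,u,\ell$. Let $\mathcal P$ be the set of distributions whose marginal $D$ satisfies*
$$D(g\ne g')\le5r,\qquad D\big(\omega_t(g(x),g'(x))>2\varepsilon\big)\le2u .$$
*From the third part of the data one can estimate $f(P)=L_P(g')-L_P(g)$ so that, for every $P\in\mathcal P$, with probability at least $1-2e^{-\ell}$ the error is*
$$\lesssim\varepsilon r+u+\sqrt{r\ell/N}+\varepsilon\sqrt{r\ell/t}.$$

*Proof.* Replace $x$ by $(g(x),g'(x))$. Then $\mathcal P$ is a compact convex set of distributions on a finite space. Let $P_c$ be the law of one example at center $c$.

Take $P,P'\in\mathcal P$, with marginals $D,D'$ and conditional label laws $p_x,p'_x$. Put
$$J=\sum_cn_c'\mathrm{He}^2(P_c,P'_c),\qquad\mu=\min(D,D'),\qquad\Delta_x=\Delta(p_x,p_x').$$
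The identity
$$\mathrm{He}^2(P_c,P_c')=\mathrm{He}^2(D,D')+\sum_x\sqrt{D(x)D'(x)}\,\mathrm{He}^2(Q_cp_x,Q_cp'_x)$$
gives $N\,\mathrm{He}^2(D,D')\le5J$ and $\sum_x\mu(x)\Delta_x\le10J$. With $E=\{g\ne g'\}$,
$$f(P)-f(P')\le\sum_{x\in E}|D(x)-D'(x)|+\sum_{x\in E}\mu(x)\,\omega_{\Delta_x}(g(x),g'(x)).$$
By (1), $\omega_{\Delta_x}\le2\varepsilon(1+\sqrt{\Delta_x/t})$ outside a set of $\mu$-mass at most $2u$. Applying Cauchy–Schwarz to both sums gives $f(P)-f(P')\le\nu+\sigma\sqrt J$, where
$$\nu=10\varepsilon r+4u,\qquad\sigma=10\sqrt{r/N}+15\varepsilon\sqrt{r/t}.$$

We now follow Juditsky & Nemirovski (2009). Let $\lambda=\sigma/\sqrt\ell$. For functions $\varphi_c$ of one example, consider
$$f(P)-f(P')+\lambda\sum_cn'_c\big[\ln\mathbb E_{P_c}e^{-\varphi_c}+\ln\mathbb E_{P'_c}e^{\varphi_c}\big].$$
This is convex in $\varphi$ and concave in $(P,P')$. Letting $\varphi_c$ approach $\frac12\ln(P_c/P_c')$ shows that its infimum over $\varphi$ is at most
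$$f(P)-f(P')-\lambda J\le\nu+\sigma^2/(4\lambda).$$
By Sion's minimax theorem, one choice of $\varphi$ makes it at most $2\nu+\sigma^2/(4\lambda)$ for all $P,P'$.

Let $Y$ be the sum of the $\varphi_c$ over all examples, and put
$$A_\pm=\max_{P\in\mathcal P}\big[\lambda\ln\mathbb E_Pe^{\pm Y}\mp f(P)\big].$$
Then $A_++A_-\le2\nu+\sigma^2/(4\lambda)$. By Markov's inequality, both bounds $\pm(\lambda Y-f(P))\le A_\pm+\lambda\ell$ hold with probability at least $1-2e^{-\ell}$. The estimator $\lambda Y+(A_--A_+)/2$ then has error at most $\nu+2\sigma\sqrt\ell$. ∎

**Construction.** Let $u$ be a large constant times $d\Lambda/N$. If $u>1$, the claimed upper bounds are trivial by (3), so assume $u\le1$.

Let $D$ be the input marginal of $P$, and let $D_m$ be the empirical measure of the inputs in the second part. Let $\mathcal H'$ contain one hypothesis for each pattern on these inputs. Let $h_0\in\mathcal H'$ minimize $D_m(h\ne\hat g)$.

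Let $r$ range over the powers of $1/2$ in $[u,1]$. Let $k$ range over $1,2,4,\dots,k^*$, where $k^*$ is the least power of two that is at least $d$. Define
$$\mathcal H_r=\{h\in\mathcal H':D_m(h\ne\hat g)\le r\},\qquad\varepsilon_r=\Psi_r/r,$$
$$G_{r,k}=\{(a,b):\omega_{k/r}(a,b)>\varepsilon_r\}.$$
By Definition 3.1, $\mathcal H$ has no $G_{r,k}$-cube of size $k$.

Consider the sets $\{x:(h(x),h'(x))\in G\}$, where $h,h'\in\mathcal H$ and $G$ is the complete graph or one of the $O(\Lambda^2)$ graphs $G_{r,k}$. By (F1) and (F3), with probability at least $1-1/N$ all of them satisfy $D\le2D_m+u$. We work on this event.

For nonempty $\mathcal H_r$, choose a maximal subset that contains $h_0$ and is pairwise $G_{r,k}$-separated on the sample. By Lemma D.1, this net has size $\exp(O(k\Lambda^2))$, and it equals $\{h_0\}$ when $k=1$. By maximality, each $h\in\mathcal H_r$ has a net element $g_k(h)$ from which it is not separated. Hence
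$$\omega_{k/r}\big(h(x),g_k(h)(x)\big)\le\varepsilon_r$$
outside a set of $D$-mass at most $u$. Set $g_{2k^*}(h)=h$.

**Estimating the links.** Each link $(g_k(h),g_{2k}(h))$ satisfies the hypotheses of Lemma D.2 with $t=k/r$ and $\varepsilon=\varepsilon_r$. Indeed, its two classifiers disagree on mass at most $4r+u\le5r$. The second hypothesis follows from the triangle inequality and $\omega_{k/r}\le\omega_{2k/r}$.

There are $\exp(O(k\Lambda^2))$ links at level $(r,k)$, using (F1) at the top level. Take $\ell$ to be a large constant times $k\Lambda^2$. With probability at least $1-1/N$, every link is estimated within
$$O\big(\Lambda\Psi_r+u+\Lambda\sqrt{rd/N}\big)\lesssim\Lambda\Psi_r .$$
Here we used (3) and $u\le\sqrt{ru}$.

Let $r(h)$ be the least radius with $h\in\mathcal H_r$. Summing the $O(\Lambda)$ link estimates at this radius estimates $L_P(h)-L_P(h_0)$ within $\mathrm{pen}(h)$, a fixed constant times $\Lambda^2\Psi_{r(h)}$. Algorithm 2 returns a minimizer $\hat h\in\mathcal H'$ of the estimate plus $\mathrm{pen}$. Thus
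$$L_P(\hat h)\le L_P(h)+2\,\mathrm{pen}(h)\qquad\text{for all }h\in\mathcal H'.$$

**The final bound.** Fix $h^*\in\mathcal H$ with $L_P(h^*)\le L^*_P+1/N$, and let $h'\in\mathcal H'$ have the same pattern. Then $L_P(h')\le L_P(h^*)+u$ on the event above, so
$$\mathbb EL_P(\hat h)-L^*_P\lesssim u+\Lambda^2\,\mathbb E\Psi_{r(h')}.\tag{9}$$
Since $r(h')\le1$, (3) and (9) give the upper bound in part 1 of Theorem 3.4, whatever $\hat g$ is.

Now suppose the criteria are partitions or are $\gamma$-separated, and let $L_P^*\le\eta$. We have $r(h')\le2u+2D_m(h^*\ne\hat g)$ and $u\lesssim\Lambda\Phi$. Passing to the first part of the data increases $\Phi$ by a factor of at most five. Proposition C.1 therefore gives
$$\mathbb E\,r(h')\lesssim r_0:=\Lambda^2\eta+\Lambda^8\Phi .$$
By (2) and $\Psi_r\le2r$,
$$\mathbb E\Psi_{r(h')}\lesssim\Psi_{r_0}\lesssim\Lambda^2\Psi_\eta+\Lambda^8\Phi .$$
Substituting into (9) proves part 2 of Theorem 3.3 and its $\gamma$-separated version. ∎

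## E LOWER BOUNDS

The matrices are again arbitrary. In both constructions, the mass not placed on the cube goes to the neutral point, with its common label.

**The term $\Phi$.** Take a cube of size $k$ attaining $\Phi$. Give each point mass $\Phi/(2k)$, and choose the target pattern uniformly. With probability at least $1/2$, no slot separating $a_i$ from $b_i$ draws $x_i$. In that case the data are independent of the label of $x_i$, and any learner errs there with probability at least $1/2$. Hence $R_\eta\ge R_0\ge\Phi/8$.

**The term $\Psi_\eta$.** Let $\eta>0$, and take a cube of size $k$ attaining $\Psi_\eta$. Give each point mass $\eta/k$.

For the pair $(a,b)$ at $x_i$, let $p^+,p^-$ attain $\omega=\omega_{k/\eta}(a,b)\ge\Psi_\eta/\eta$. Let $m\in[-1,1]$ be the average of the two numbers $p^\pm_a-p^\pm_b$. Let $w$ be the distribution on $\{a,b\}$ with $w_a-w_b=-m/3$, and put
$$v^\pm=\tfrac14p^\pm+\tfrac34w .$$
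Then $v^\pm_a-v^\pm_b=\pm\omega/8$. Both $a$ and $b$ have mass at least $3/8-\omega/16\ge1/4$, and every other label has mass at most $1/4$. So any label other than the best one costs at least $\omega/8$. Also $\Delta(v^+,v^-)\le\Delta(p^+,p^-)/4\le k/(4\eta)$.

At each $x_i$, use $v^+$ or $v^-$ as the label law, with independent uniform signs. On the support, the Bayes classifier agrees with a member of $\mathcal H$, whose error is at most $\eta$.

Flipping one sign changes the law of the data by $\mathrm{He}^2\le(\eta/k)\Delta(v^+,v^-)\le1/4$, and thus by at most $1/2$ in total variation. Every learner therefore misses the best label at $x_i$ with average probability at least $1/4$. Summing over $i$ gives $R_\eta\ge\Psi_\eta/32$. For $\eta=1$, the neutral point is not used.

Finally, $\max\{\Phi/8,\Psi_\eta/32\}\ge(\Phi+\Psi_\eta)/40$. This completes the proofs of Theorems 3.3 and 3.4. ∎

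## F PROOF OF PROPOSITION 3.5

Let $\xi=N^{-2/5}$ and $M=\lceil A_0N^{6/5}\rceil$, where $A_0$ is a large constant. A single center reports $z\in\{\pm1\}$, with mean $0$, $\xi$ or $1$ for labels $1$, $2$ or $3$, respectively. The domain is $[M]$ together with a neutral point. On $[M]$, the class consists of the constant $2$ and all $\{1,3\}$-valued functions that take the value $3$ at most $2\xi M$ times.

**Each cube is easy.** Suppose the two columns of a pair are at squared Hellinger distance $s$. At a point of mass $w$, the likelihood ratio test errs with probability at most $e^{-Nws/2}$, which contributes $O(1/(Ns))$ to the error.

A cube that involves label $2$ has size one and $s\gtrsim\xi^2$. Every other cube has size $O(N^{4/5})$ and $s\gtrsim1$. In both cases the error is $O(N^{-1/5})$.

**The class is hard.** Let inputs be uniform on $[M]$. Compare the constant target $2$ with a random target that independently takes the value $3$ with probability $\xi$, and the value $1$ otherwise. The random target belongs to the class with probability $1-o(1)$.

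Condition on the inputs. At a point seen $k$ times, the $\chi^2$-divergence of the second annotation law from the first is
$$\mathbb E\Big(1+\frac{vv'}{1-\xi^2}\Big)^k-1,$$
where $v,v'$ are independent centered Bernoulli($\xi$) variables. It vanishes for $k\le1$. Otherwise it is at most $3^k\xi^2$, because $|\mathbb Ev^l|\le\xi$ for $l\ge2$. The Kullback–Leibler divergence between the two data laws is therefore at most
$$M\xi^2\sum_{k\ge2}\frac{(3N/M)^k}{k!}\lesssim\frac{\xi^2N^2}{M}\le\frac1{A_0}.$$
For large $A_0$, their total variation distance is at most $1/2$.

Let $F$ be the fraction of $[M]$ that the learner labels $2$. Its error is $1-F$ under the constant target and at least $F$ under the random one. The two expected errors thus sum to at least $1/2$, and $R_0\ge1/4-o(1)$. ∎
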